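# GAMES WITH CONVEX PAY-OFF OVER A NON-CONVEX SET

Claude

*Autonomous unpublished manuscript*

## I. Background.

In a two-person, zero-sum game one player picks $x$ from a set $A$, the other picks $y$ from a set $B$, and the second pays the first $M(x,y)$. The *order* of a mixed strategy is the number of points in its support. Bohnenblust, Karlin and Shapley [5] took $B$ compact, convex and $n$-dimensional, with $M$ continuous and convex in $y$. They showed that the $y$-player need not mix, and that the $x$-player never needs order above $n+1$. When $B$ consists of $m$ convex pieces of dimensions $n_i$, with $M$ convex on each, they gave the bound $m+\sum n_i$.

That bound counts pieces. It is enormous if $B$ is the set of lattice points in a large ball, and it says nothing if $B$ is a Cantor set. But a pay-off which is convex across the gaps ties the pieces together. This suggests the question answered here: *if the pay-off is convex but $B$ is not, exactly what order does the $x$-player need?*

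Unless otherwise stated, $B$ is a non-void compact subset of $\mathbb R^n$. A *convex function* means a continuous convex function on the convex hull $\operatorname{conv}B$. A *convex game over $B$* has an arbitrary set $A$ and a bounded pay-off, each $M(x,\cdot)$ being the restriction to $B$ of a convex function. The mixed strategies of the $y$-player form the compact metrizable space $P$ of probability measures on $B$, and $f(\mu)$ stands for $\int f\,d\mu$. As in [5], "o.m.st." means optimal mixed strategy, and a strategy is *$\varepsilon$-effective* if it guarantees the value to within $\varepsilon$.

The *Helly number* $h(B)$ is the least $h$ such that every finite family of convex sets with no common point in $B$ contains at most $h$ sets with no common point in $B$. It may be infinite. For finite $A$ the definition shows that $h(B)$ strategies suffice to preserve the *pure* upper value $\min_y\max_x M$. If $B$ is convex, this number is the value of the game. Otherwise the $y$-player may gain by mixing. His strategies then fill a simplex whose dimension is unrelated to $n$, and the definition of $h(B)$ says nothing directly about the value.

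## II. Summary and discussion of results.

The first result (Theorem 2) is that **the order which the $x$-player needs, for $\varepsilon$-effective play in all convex games over $B$, is exactly $h(B)$.** If $h(B)$ is finite, $A$ is compact and $M$ is continuous in $x$, he has an o.m.st. of at most that order.

The second result computes this number. Call $(s_1,\dots,s_m)\in B^m$ *hollow* if no convex combination of the $s_i$ with two or more positive weights belongs to $B$. Equivalently, the $s_i$ are the distinct vertices of a polytope containing no other point of $B$. Let $E_m(B)\subset B^m$ be the set of hollow $m$-tuples, and let $e(B)$ be the supremum of the $m$ for which it is non-void. Let $\mathcal E(B)\subset P$ consist of the strategies whose support is a hollow tuple. When $e(B)$ is finite, these are precisely the undominated strategies of the $y$-player. Theorem 3 states that

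$$h(B)\;=\;1+\dim\mathcal E(B)\;=\;\sup_m\,\bigl(m+\dim E_m(B)\bigr).\tag{1}$$

Here $\dim$ is topological (covering) dimension, and $m$ runs over the values with $E_m(B)$ non-void. The middle term is the general form of the $n+1$ of [5], and the last is the general form of $m+\sum n_i$. The equality of the outer terms holds for every non-void closed set, bounded or not.

The refinements in [5] also survive (Theorem 4). Suppose that $h(B)$ is finite, that the $x$-player has an o.m.st. of finite order, and that the means of the optimal $y$-strategies form a set of dimension $p$. Then order $h(B)-p$ suffices. One less suffices if that set lies in the relative boundary of $\operatorname{conv}B$.

Helly numbers of non-convex sets have been much studied; see [7]. Doignon [8] found $h(\mathbb Z^n)=2^n$. Hoffman [10] showed that $h=e$ for discrete sets (see also [2]), and this is the case of (1) in which all dimensions vanish. Averkov and Weismantel [3] proved $h(\mathbb Z^a\times\mathbb R^d)=2^a(d+1)$, and $h(B\times\mathbb R^d)\le(d+1)h(B)$ for closed $B$. Conforti and Di Summa [6] bounded the Helly number of a closed set by $n+1$ times the largest number of facets of a maximal convex set whose interior misses it. Formula (1) gives an equality for all closed sets, and in §VI it gives the exact value in the inequality of [3].

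On the side of games, Radzik [14] treats matrix games convex along a line of integers. Basu et al. [4] relate $h(B)$ to certificates for the pure minimum of a convex function over $B$. I know of no published proof that the Helly number governs the mixed value over an arbitrary compact set, or of formula (1).

## III. Theorem on convex functions.

For a finite family $F=(f_1,\dots,f_N)$ of continuous functions on $B$, the minimax theorem gives a *value*

$$\max_\lambda\ \min_{y\in B}\ \lambda\cdot F(y)=\min_{\mu\in P}\ \max_i f_i(\mu),$$

where $\lambda$ runs over probability vectors. Call the family *irreducible* if $N=1$ or if omitting any member lowers the value. Every finite family has an irreducible subfamily of the same value. In an irreducible family every optimal $\lambda$ is *positive*, that is, has no zero coordinate. Irreducibility survives small uniform perturbations. The vector $(1,\dots,1)$ is written $\mathbf 1$.

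**LEMMA 1.1.** *Let $F$ be irreducible. After suitable constants are added to the $f_i$, there is a positive probability vector $\lambda$ with $\min_B\lambda\cdot F=0$, and for each $b$ in $H=\lambda^\perp$ there is $\mu_b\in P$, such that*

$$F(\mu_0)=0,\qquad F(\mu_b)=b+o(|b|)\quad(b\to0).$$

Proof: Let $V(b)$ be the value of $F-b$. It is a maximum of affine functions of $b\in\mathbb R^N$, so it is convex and is differentiable at points arbitrarily near $0$. By adding constants we may suppose that $F$ is still irreducible, that $V$ is differentiable at $0$, and that $V(0)=0$. The gradient is then $-\lambda$, where $\lambda$ is optimal and hence positive. Thus $V(b)=o(|b|)$ for $b\in H$.

Let $\mu_b$ be optimal for $F-b$. The vector $\sigma=V(b)\mathbf 1+b-F(\mu_b)$ is non-negative, and $\lambda\cdot\sigma\le V(b)$ because $\lambda\cdot F\ge0$. Since $\lambda$ is positive, $\sigma=o(|b|)$, and $\sigma=0$ when $b=0$.

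**LEMMA 1.2.** *Let $F$ be irreducible, $N\ge2$. There are points $y_1,\dots,y_N$ of $B$ and functions $g_1,\dots,g_N$, each a constant plus a combination of the $f_i$ with positive coefficients, such that*

$$g_j(y_i)=0\quad(i\ne j),\qquad \sum_j g_j>0\ \text{ on }B.$$

Proof: Normalize as in Lemma 1.1. Put $t=\lambda\cdot F\ge0$ and $u=F-t\mathbf 1$, so that $u$ takes values in $H$. Choose $y_1$ with $t(y_1)=0$. For $\varepsilon>0$ put

$$w(y)=\frac{u(y)-u(y_1)}{t(y)+\varepsilon}.$$

Suppose that a non-zero $a\in H$ satisfies $|a\cdot w|\le1$ on $B$. Integrate the inequality $|a\cdot(u-u(y_1))|\le t+\varepsilon$ against $\mu_b$ and against $\mu_0$. Together the results give

$$|a\cdot u(\mu_b)|\le t(\mu_b)+2\varepsilon .$$

By Lemma 1.1, $u(\mu_b)=b+o(|b|)$ and $t(\mu_b)=o(|b|)$. Taking $b=\sqrt\varepsilon\,a/|a|$, we find that $|a|=o(1)$ as $\varepsilon\to0$, uniformly over all such $a$. In particular the vectors $w(y)$ span $H$ when $\varepsilon$ is small.

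As in Auerbach's lemma, choose $y_2,\dots,y_N$ to maximize the absolute determinant of $w(y_2),\dots,w(y_N)$ in $H$. Let $a_2,\dots,a_N$ be the dual basis. Cramer's rule gives $|a_i\cdot w|\le1$ on $B$, so each $a_i$ is $o(1)$. Write $t_i=t(y_i)$ and define

$$\alpha_i=a_i\cdot(u-u(y_1))\quad(i\ge2),\qquad \alpha_1=\varepsilon-\sum_{i\ge2}\frac{\varepsilon}{t_i+\varepsilon}\,\alpha_i .$$

For all $i,j$, the number $\alpha_i(y_j)$ is $t_i+\varepsilon$ if $j=i$ and is $0$ otherwise. Each $\alpha_i$ is a constant plus a combination of $f_1,\dots,f_N$ with coefficients $o(1)$. Now set

$$g_j=t+\varepsilon-\sum_i\alpha_i+N\alpha_j .$$

Then $g_j(y_i)=0$ for $i\ne j$, and $\sum g_j=N(t+\varepsilon)>0$. The coefficient of $f_i$ in $g_j$ is $\lambda_i+o(1)$, which is positive for small $\varepsilon$.

**THEOREM 1.** *The supremum of the sizes of irreducible families of convex functions over $B$ is $h(B)$.*

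Proof: Both numbers are at least $1$, so let $N\ge2$. If $N$ convex functions are irreducible, the $g_j$ of Lemma 1.2 are convex. The convex sets $\{g_j\le0\}$ have no common point in $B$, while all but the $i$-th contain $y_i$. Hence $N\le h(B)$.

Conversely, let $K_1,\dots,K_N$ be a minimal family of convex sets with no common point in $B$. Choose $y_i\in B$ in all of them but $K_i$, and let $f_j$ be the distance from $\operatorname{conv}\{y_i:i\ne j\}\subset K_j$. The sum of the $f_j$ has a positive minimum on $B$, so their value is positive. If $f_i$ is omitted, the rest vanish at $y_i$. The family is therefore irreducible.

## IV. Application to games.

**THEOREM 2.** *Every convex game over $B$ has the value*

$$c=\min_{\mu\in P}\ \sup_{x\in A}M(x,\mu),$$

*and for each $\varepsilon>0$ the $x$-player has an $\varepsilon$-effective strategy of finite order at most $h(B)$. No smaller bound holds for all such games, even with $A$ finite. In particular no finite bound holds if $h(B)=\infty$.*

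Proof: The minimum is attained, by lower semicontinuity. The open sets $\{\mu:M(x,\mu)>c-\varepsilon\}$ cover $P$, so some finite family of the $M(x,\cdot)$ has value above $c-\varepsilon$. An irreducible subfamily of the same value has at most $h(B)$ members, and its optimal $\lambda$ is the required strategy.

In the game given by an irreducible family, all the members are needed once $\varepsilon$ is small. So Theorem 1 also gives the last assertions.

**COROLLARY 2.1.** *If $h=h(B)$ is finite, $A$ is compact, and $M$ is continuous in $x$ for each $y$, then the $x$-player has an o.m.st. of order at most $h$.*

Proof: The guarantee $\min_y\sum_{i=1}^h\lambda_iM(x_i,y)$ is upper semicontinuous in $(x_1,\dots,x_h,\lambda)$, so it attains its supremum $c$.

**COROLLARY 2.2.** *If $A$ is finite, every extreme point of the set of optimal $x$-strategies has order at most $h=h(B)$.*

Proof: Let $v(\lambda)$ be the amount guaranteed by $\lambda$. Let $G$ be the convex hull of the points $(\lambda,s)$ with $\lambda$ of order at most $h$ and $s\le v(\lambda)$. This set is closed, being a compact convex set plus a downward ray.

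Let $\lambda^*$ be optimal, and suppose $(\lambda^*,c)\notin G$. Separation gives $b$ and $\tau\ge0$ with

$$b\cdot\lambda^*+\tau c>b\cdot\lambda+\tau v(\lambda)$$

for all $\lambda$ of order at most $h$. By compactness $\tau$ may be slightly increased, so we may take $\tau=1$. This contradicts Theorem 1 for the pay-offs $M(x,\cdot)+b_x$.

Hence $\lambda^*$ is an average of strategies of order at most $h$ whose guarantees average at least $c$. They are all optimal. If $\lambda^*$ is extreme, they all equal $\lambda^*$.

## V. Computation of the order.

The following facts about the dimension of separable metric spaces will be used [9], [11].

- A space has dimension at most $d$ if and only if every open cover has an open refinement with no point in more than $d+1$ members. It is enough to test finite covers.
- Dimension is local, does not increase on passing to subspaces, and is subadditive under products. A countable union of closed subsets of dimension at most $d$ has dimension at most $d$.
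- A subset of $\mathbb R^d$ has dimension $d$ if and only if it has an interior point.
- A set of zero $(d+1)$-dimensional Hausdorff measure has dimension at most $d$ (Szpilrajn).
- For non-void $X$, $\dim(X\times[0,1]^d)=\dim X+d$ (Morita [12]).

Write $h,e,\mathcal E,E_m$ for $h(B),e(B),\mathcal E(B),E_m(B)$. Given a hollow $m$-tuple with $m\ge2$, the $m$ polytopes obtained by omitting one point form a minimal family with no common point in $B$. So $e\le h$. If $e$ is infinite, $\mathcal E$ contains simplices of all dimensions and every term of (1) is infinite. In the five lemmas below, therefore, *$e$ is assumed finite.*

Say that $\nu$ *dominates* $\mu$ if $f(\nu)\le f(\mu)$ for all convex $f$; this is the usual convex order. Fix a sequence $q_1,q_2,\dots$ which is uniformly dense in the convex functions. Arrange that $q_1,\dots,q_r$ span the polynomials of degree at most $2e$, as can be done with $2e$-th powers of affine functions.

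A strategy of order at most $e$, with support $S$, is determined among all members of $P$ by the integrals of $q_1,\dots,q_r$. Indeed, the polynomial $\prod_{s\in S}|y-s|^2$ locates the support, and interpolating polynomials give the weights.

**LEMMA 3.1.** *A member of $\mathcal E$ is dominated only by itself. Every member of $P$ is dominated by a member of $\mathcal E$.*

Proof: Let $\nu$ dominate $\mu\in\mathcal E$, whose support is $S$. Testing with the distance from $\operatorname{conv}S$ shows that $\nu$ is carried by $B\cap\operatorname{conv}S=S$. For $s\in S$, take an affine function equal to $1$ at $s$ and non-positive on the rest of $S$. Testing with its positive part gives $\nu\{s\}\le\mu\{s\}$. Hence $\nu=\mu$.

Now let $\mu$ be arbitrary. Among the strategies dominating it, let $\nu$ minimize the integral of $|y|^2$. Let $\nu_L$ be optimal for the family

$$q_i-q_i(\nu)+|y|^2/L\qquad(i\le L),$$

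whose value is at most $\max_B|y|^2/L$. Then $\nu_L$ is carried by the minimizers over $B$ of a strictly convex function. Any finitely many of these are hollow, so $\nu_L$ has order at most $e$.

A limit point $\nu'$ of the $\nu_L$ has order at most $e$ and dominates $\nu$. Suppose its support is not hollow. Then some mass can be moved from several of its points to a weighted mean of them lying in $B$. The result dominates $\mu$ and has a smaller integral of $|y|^2$ than $\nu$, which is impossible. So $\nu'\in\mathcal E$.

In particular, the $y$-player always has an o.m.st. in $\mathcal E$, of order at most $e$.

**LEMMA 3.2.** *Let $J$ be the sum of a continuous convex function on $P$ and a strictly convex function of $(q_1(\nu),\dots,q_r(\nu))\in\mathbb R^r$. Suppose that $J$ does not increase on passing to a dominating strategy. Then $J$ has exactly one minimizer, and it lies in $\mathcal E$. If $J$ is jointly continuous in $\nu$ and some parameters, the minimizer is continuous in those parameters.*

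Proof: By Lemma 3.1 some minimizer lies in $\mathcal E$. By strict convexity every other minimizer gives the same integrals to $q_1,\dots,q_r$, and so coincides with it. Continuity follows from uniqueness and the compactness of $P$.

**LEMMA 3.3.** *If there is an irreducible family of $N$ convex functions, then $\mathcal E$ contains a topological ball of dimension $N-1$.*

Proof: Let $N\ge2$. Let the family have value $c$, and choose $\eta>0$ so that omitting any member gives value at most $c-4\eta$. Choose $\gamma>0$ so that $Q(\nu)=\gamma\sum_{i\le r}\exp q_i(\nu)$ is at most $\eta$ on $P$. For $b$ in the ball $\{\sum b_i=0,\ |b|\le\eta\}$, let $\nu_b$ minimize

$$J_b(\nu)=\max_i\,\bigl(f_i(\nu)+b_i\bigr)+Q(\nu).$$

By Lemma 3.2, $b\mapsto\nu_b$ is a continuous map into $\mathcal E$. Also $J_b\ge c-\eta$.

Suppose that some index $i$ does not attain the maximum at $\nu_b$. Then $\nu_b$ is a local, hence a global, minimizer of the convex function obtained by omitting $i$ from the maximum. But that function has minimum at most $c-2\eta$, a contradiction.

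So the numbers $f_i(\nu_b)+b_i$ are all equal. Since $\sum b_i=0$, the strategy $\nu_b$ determines $b$, and the map is an embedding.

**LEMMA 3.4.** *Let $h$ be finite, let $F=(f_1,\dots,f_L)$ be convex functions, and let $K=F(P)\subset\mathbb R^L$. The set $Z$ of points of $K$ which minimize some positive vector $\lambda$ over $K$ has dimension at most $h-1$.*

Proof: We may suppose $L\ge h$. Let $z\in Z$ minimize the positive vector $\lambda$, and let $C$ be the convex cone of all vectors minimized over $K$ at $z$. We claim that $\dim C\ge L-h+1$. (For convex $B$, compare [13].)

If not, some $h$-dimensional subspace $T$ meets the span of $C$ only in $0$. Choose $d_0,\dots,d_h\in T$ whose only linear relation is $\sum d_i=0$, so small that each $\lambda+d_i$ is positive. Consider the convex functions

$$(\lambda+d_i)\cdot(F-z),\qquad i=0,\dots,h.$$

Equal weights guarantee $0$, and a strategy with $F(\mu)=z$ concedes $0$. So their value is $0$. Optimal weights $\theta_i$ must satisfy $\lambda+\sum\theta_id_i\in C$. This forces $\sum\theta_id_i=0$, so the weights are equal. The only o.m.st. thus has order $h+1$, contrary to Theorem 1. This proves the claim.

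The remaining step is a standard argument on singular points of convex sets, going back to Anderson and Klee [1]. The nearest-point map of $\mathbb R^L$ onto $K$ is Lipschitz and sends all of $z-C$ to $z$. By the claim, $z-C$ meets one of the $(h-1)$-dimensional planes obtained by fixing $L-h+1$ coordinates at rational values. So $Z$ is covered by countably many Lipschitz images of $\mathbb R^{h-1}$, and its $h$-dimensional Hausdorff measure is zero.

**LEMMA 3.5.** *If $h$ is finite, then $\dim\mathcal E\le h-1$.*

Proof: Let $\mathcal E^*$ consist of those $\nu\in\mathcal E$ which minimize $\sum_{i\le L}\lambda_iq_i$ over $P$, for some $L\ge r$ and some positive $\lambda$. Fixing $L$ and requiring $1/j\le\lambda_i\le j$, for $j=1,2,\dots$, expresses $\mathcal E^*$ as a countable union of relatively closed sets. The map $(q_1,\dots,q_L)$ is continuous and one-to-one on the compact set of strategies of order at most $e$. It therefore embeds each of these closed sets in a set $Z$ of Lemma 3.4. Hence $\dim\mathcal E^*\le h-1$.

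The rest of the proof moves $\mathcal E$ into $\mathcal E^*$ by arbitrarily small continuous displacements. For real $t\ge r$ put $w_i(t)=\min(1,\max(0,t+1-i))$. For $\mu\in\mathcal E$, let $\pi_t(\mu)$ minimize

$$J(\nu)=\sum_i w_i(t)\exp\bigl(t\,[q_i(\nu)-q_i(\mu)]\bigr).$$

By Lemma 3.2, $\pi_t(\mu)$ lies in $\mathcal E$ and is continuous in $(t,\mu)$. The first-order condition for a minimum shows that it lies in $\mathcal E^*$, with $L=\lceil t\rceil$. Since $J(\mu)=t$,

$$q_i(\pi_t(\mu))\le q_i(\mu)+\frac{\log t}{t}\qquad(i\le t).$$

So if $t_j\to\infty$ and $\mu_j\to\mu$ in $\mathcal E$, every limit point of $\pi_{t_j}(\mu_j)$ dominates $\mu$. By Lemma 3.1,

$$\pi_{t_j}(\mu_j)\to\mu.\tag{2}$$

Let $\rho$ be a metric on $P$, and let $\mathcal U$ be a finite open cover of $\mathcal E$. Put

$$\delta(\mu)=\max_{U\in\mathcal U}\ \min\bigl(1,\ \rho(\mu,\mathcal E\setminus U)\bigr).$$

This function is positive and $1$-Lipschitz. The open ball in $\mathcal E$ with center $\mu$ and radius $\delta(\mu)$ lies in a member of $\mathcal U$.

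By (2), each point of $\mathcal E$ has a neighborhood on which $\rho(\pi_t(\mu),\mu)<\delta(\mu)/4$ for all $t$ beyond some threshold. Average the thresholds with a subordinate partition of unity. At each $\mu$ the average $t(\mu)$ is at least one of the thresholds valid there. So $\pi(\mu)=\pi_{t(\mu)}(\mu)$ is a continuous map $\mathcal E\to\mathcal E^*$ with $\rho(\pi(\mu),\mu)<\delta(\mu)/4$.

If $\nu\in\mathcal E^*$ and $\rho(\pi(\mu),\nu)<\delta(\nu)/4$, then

$$\rho(\mu,\nu)<\tfrac14\delta(\nu)+\tfrac14\bigl(\delta(\nu)+\rho(\mu,\nu)\bigr),$$

whence $\rho(\mu,\nu)<\delta(\nu)$. Thus the balls of radius $\delta(\nu)/4$ about the points $\nu$ of $\mathcal E^*$ have inverse images refining $\mathcal U$. Refine this cover of $\mathcal E^*$ so that no point lies in more than $h$ members, and take inverse images. The result is the required refinement of $\mathcal U$.

**THEOREM 3.** *Formula (1) holds for every non-void compact $B\subset\mathbb R^n$. The equality*

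$$h(B)=\sup_m\bigl(m+\dim E_m(B)\bigr)$$

*holds for every non-void closed $B\subset\mathbb R^n$.*

Proof: Let $B$ be compact, with $e$ finite. Theorem 1 and Lemma 3.3 give $h\le1+\dim\mathcal E$, and Lemma 3.5 gives the reverse inequality.

The members of $\mathcal E$ of order exactly $m$ form the difference of two relatively closed sets, hence a countable union of closed sets. The map sending points and weights to a measure is a local homeomorphism onto this set from the product of $E_m$ with an open $(m-1)$-simplex. So the set has dimension $\dim E_m+m-1$ when it is non-void, and the second equality follows.

For closed $B$, let $B_j$ be its intersection with the closed ball of radius $j$ about one of its points. Intersecting convex sets with the ball shows that $h(B_j)\le h(B)$. A minimal family for $B$ is minimal for $B_j$ when $j$ is large. Hence $h(B)=\sup_j h(B_j)$. Finally, the sets $E_m(B_j)=E_m(B)\cap B_j^m$ are closed in $E_m(B)$ and exhaust it, so $\dim E_m(B)=\sup_j\dim E_m(B_j)$.

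Closedness cannot be dropped. The punctured plane has Helly number $4$ [7], but it has no hollow pair, and the formula would give $3$.

## VI. The formula in special cases.

In this section $B$ is non-void and closed, and $\partial B$ is its boundary in $\mathbb R^n$.

**COROLLARY 3.1.** *If $e(B)$ is finite, then*

$$e(B)\le h(B)\le\max\bigl(1+\dim B,\ (1+\dim\partial B)\,e(B)\bigr)\le\max\bigl(n+1,\ n\,e(B)\bigr).$$

*Thus $h(B)$ is finite if and only if $e(B)$ is, and the two are equal for every closed set of dimension zero.*

Proof: We have $E_1=B$. For $m\ge2$, the open segment between two points of a hollow tuple misses $B$, so $E_m\subset(\partial B)^m$. The set $\partial B$ has no interior, so its dimension is at most $n-1$. Now apply Theorem 3.

The last assertion carries Hoffman's theorem from discrete sets to all countable closed sets and all Cantor sets.

The bound $n\,e(B)$ can be attained. Let $B$ be the complement of the interior of an $n$-dimensional polytope with $k$ facets, $n\ge2$. A hollow tuple of two or more points lies on the boundary of the polytope, with no two points on a common facet. Points chosen in the relative interiors of distinct facets are always hollow. So $e(B)=k$ and $h(B)=k+k(n-1)=nk$.

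**COROLLARY 3.2.** *For every $d\ge0$,*

$$h(B\times\mathbb R^d)=\sup_m\bigl(m(d+1)+\dim E_m(B)\bigr).$$

*If $h(B)$ is finite, this is at most $h(B)+d\,e(B)$. For $d\ge1$ it then equals the bound $(d+1)h(B)$ of [3] if and only if $e(B)=h(B)$.*

Proof: A tuple in $B\times\mathbb R^d$ is hollow exactly when its projection to $B$ is. So $E_m(B\times\mathbb R^d)=E_m(B)\times\mathbb R^{md}$, and Theorem 3 gives the formula and the inequality. If $e(B)=h(B)$, the term $m=e(B)$ reaches $(d+1)h(B)$. Otherwise $h(B)+d\,e(B)$ is smaller than that.

EXAMPLE 1. Two lattice points congruent modulo $2$ have a lattice midpoint, and the vertices of the unit cube are hollow. So $e(\mathbb Z^a)=2^a$, and Corollary 3.2 returns the known value $2^a(d+1)$ for $\mathbb Z^a\times\mathbb R^d$. Now let the $y$-player choose $a$ integers and $d$ real numbers subject to a compact convex constraint. In any convex game he needs order at most $2^a$, and his opponent needs order at most $2^a(d+1)$ for $\varepsilon$-effective play. The number of pieces of the strategy set does not enter.

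EXAMPLE 2. Let $B$ be the square $[-1,1]^2$ less the points with both coordinates positive. The hollow pairs are $(s,0),(0,t)$ with $0<s,t\le1$, and there are no hollow triples. So

$$h(B)=\max(1+2,\ 2+2)=4,$$

whereas cutting $B$ into two rectangles gives the bound $6$. Order $4$ is needed when the pay-offs are the distances from the four triangles spanned by $(1,0)$, $(\frac12,0)$, $(0,1)$, $(0,\frac12)$. Also $h(B\times\mathbb R^d)=2d+4$, against the bound $4d+4$ of [3].

## VII. Sharpening of the results.

Let $B$ again be compact, and consider a convex game over $B$. Let $Y\subset\operatorname{conv}B$ be the set of means of the optimal $y$-strategies. It is non-void and convex; let $p$ be its dimension. For convex $B$, Jensen's inequality shows that $Y$ is the set of optimal pure strategies used in [5].

**THEOREM 4.** *Suppose that $h=h(B)$ is finite and that the $x$-player has an o.m.st. of finite order.*

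(i) *Every such o.m.st. is a convex combination of o.m.st. of order at most $h-p$.*

(ii) *If $Y$ lies in the relative boundary of $\operatorname{conv}B$, some o.m.st. has order at most $h-p-1$.*

Proof: Take the value to be $0$. Let $F$ be the family of pay-offs in the support of a given o.m.st. of finite order. Choose $y_0$ in the relative interior of $Y$, and an optimal $\mu_0$ with mean $y_0$. Let $W$ be the $p$-dimensional space of functions $\xi\cdot(y-y_0)$ with $\xi$ parallel to $Y$.

In case (i), put $\ell=0$ and $s=0$. In case (ii), let $\ell$ be an affine function which is non-negative on $B$, not identically zero there, and zero at $y_0$. It then vanishes on $Y$, so it is not in $W$. In this case let $s\ge0$ be the largest number such that $\lambda\cdot F\ge s\ell$ on $B$ for some probability vector $\lambda$.

In either case let $\Lambda$ be the compact convex set of probability vectors with $\lambda\cdot F\ge s\ell$ on $B$. Its members are optimal, and in case (i) it contains the given o.m.st. Let $k$ be the dimension of $W+\mathbb R\ell$, which is $p$ in case (i) and $p+1$ in case (ii). It suffices to show that an extreme point $\lambda$ of $\Lambda$, of order $N$, satisfies $N+k\le h$.

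Keep only the functions $f_1,\dots,f_N$ used by $\lambda$. Choose $a_0,\dots,a_k$ spanning $W+\mathbb R\ell$, with sum zero. Form a new convex game by replacing $f_N$ with the $k+1$ functions

$$f_N-(s/\lambda_N)\,\ell+a_j\qquad(j=0,\dots,k).$$

Let $\hat\lambda$ be obtained from $\lambda$ by dividing $\lambda_N$ equally among them. It guarantees $0$, and $\mu_0$ concedes at most $0$. So the new game has value $0$, and $\hat\lambda$ is an o.m.st. of order $N+k$.

Any o.m.st. of the new game has an expected pay-off of the form

$$\lambda'\cdot F+a-s'\ell\ \ge0,\qquad a\in W,$$

where $\lambda'$ is obtained by adding together the last $k+1$ weights. Integrating against the optimal $y$-strategies of the original game gives $a\ge0$ on $Y$. Since $y_0$ is relatively interior to $Y$, this forces $a=0$. In case (ii) it follows that $s'\le s$.

Suppose now that $\hat\lambda$ is the midpoint of two o.m.st. In case (ii) both must have $s'=s$. So in either case both vectors $\lambda'$ lie in $\Lambda$, and both equal $\lambda$ because $\lambda$ is extreme. For each of the two strategies, the last $k+1$ weights $\theta_j$ then satisfy $\sum\theta_ja_j=0$, so they are equal.

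Thus $\hat\lambda$ is an extreme o.m.st. of the new game, and Corollary 2.2 gives $N+k\le h$.

For convex $B$ of dimension $n$ we have $h=n+1$, and Theorem 4 returns the bounds $n-p+1$ and $n-p$ of [5].
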